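\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\om}{\overline{m}}
\newcommand{\um}{\underline{m}}
\newcommand{\parm}{p_{\mathrm{arm}}}
\newcommand{\pag}{p_{\mathrm{agent}}}

\title{Letting the Arms Propose:\\ When, and by How Much, It Makes a Learned Matching More Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one side of a matching market (agents) estimates its preferences from samples and the other side (arms) knows its own, deferred acceptance can be run on the estimates with either side proposing. Hosseini, Roy and Zhang proved that under uniqueness consistency the arm-proposing version is at least as likely to return a truly stable matching. For other markets they compared upper bounds. We compare the probabilities themselves. In a fixed market the advantage can be reversed, and among markets with a unique stable matching we characterize when. Once the agents' rankings are uniformly random, the advantage holds for every profile of arm preferences and every market size: exactly under Mallows noise, and up to a factor that tends to one exponentially in the sample size under Gaussian rewards with equally spaced means. In a fully random $n\times n$ market with preference gap $\Delta$ we find both probabilities asymptotically. Agent-proposing needs about $4\ln n/\Delta^2$ samples per pair, arm-proposing needs only about $4\ln\ln n/\Delta^2$, and no other way of processing uniform samples saves more than an additive $O(1/\Delta^2)$.
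\end{abstract}

\section{Introduction}

A clearinghouse for a two-sided market is expected to return a \emph{stable} matching, in which no two participants would rather be with each other than with their assigned partners. The deferred acceptance (DA) algorithm of \citet{GS62} finds one whichever side proposes. With known preferences, the choice of the proposing side therefore affects welfare and incentives, but not stability.

Online platforms often work with estimates. In the bandit model of \citet{LMJ20}, agents learn their utilities from noisy rewards, while the preferences of arms are known. DA then returns a matching that is stable for the estimates and may be unstable in truth. \citet{HRZ24} noticed that this risk depends on who proposes. They proved that if the market satisfies uniqueness consistency, then arm-proposing DA (arm-DA) is stable whenever agent-proposing DA (agent-DA) is. For general markets they bounded the two failure probabilities through \emph{envy-sets}, and the bound for arm-DA is the smaller one.

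A smaller bound does not imply a smaller probability. Is arm-DA in fact more likely to be stable, and by how much? The next example shows that it can be far less likely.

\begin{example}\label{ex:reverse}
Exchange the two sides in the opening example of \citet{HRZ24}:
\begin{align*}
a_1 &: \underline{b_2} \succ b_3 \succ b_1^* & b_1 &: a_1^* \succ \underline{a_2} \succ a_3\\
a_2 &: \underline{b_1} \succ b_3 \succ b_2^* & b_2 &: a_2^* \succ \underline{a_1} \succ a_3\\
a_3 &: b_1 \succ b_2 \succ \underline{b_3^*} & b_3 &: a_1 \succ a_2 \succ \underline{a_3^*}
\end{align*}
Only the underlined matching is stable. Suppose that $a_1$ and $a_2$ can barely tell their two worst arms apart, and that every other comparison is easy. Agent-DA never uses the two hard comparisons, so it succeeds with probability close to $1$. With probability close to $1/4$ both are estimated wrongly. Arm-DA then returns the starred matching, which $(a_1,b_3)$ blocks. In a market made of $q$ copies, where everyone strongly prefers their own copy, agent-DA still succeeds and arm-DA succeeds with probability close to $(3/4)^q$.
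\end{example}

Here the two bounds coincide, since the true market has a single stable matching. Any general advantage of arm-DA must thus be an advantage on average.

\paragraph{Our contributions.}
We first locate the boundary of the pointwise comparison. If the stable matching is unique, then arm-DA is at least as good as agent-DA on every estimate exactly when that matching is Pareto efficient for the arms (Theorem~\ref{thm:unique}).

We then let the agents' rankings be uniformly random and leave the arms' rankings \emph{arbitrary}. An involution on preference profiles shows that arm-DA is at least as likely to be stable as agent-DA under a class of noise models that includes Mallows noise (Theorem~\ref{thm:dominance}). For Gaussian rewards with equally spaced means, the envy-sets determine the failure probability of arm-DA up to a factor close to one, and the comparison with agent-DA holds up to a similar factor (Theorem~\ref{thm:gauss}). Neither factor depends on the market or its size.

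Our main quantitative results concern the random $n\times n$ markets on which \citet{HRZ24} ran their experiments. We find the stability probability of both variants up to $o(1)$ (Theorem~\ref{thm:random}). The known bounds suggest that arm-DA saves a factor of two in samples. The true saving is exponential, from order $\ln n$ to order $\ln\ln n$ samples per pair. We also show that arm-DA is close to the best use of these samples (Theorem~\ref{thm:optimal} and Corollary~\ref{cor:samples}). Even an oracle that knows the truth and may pick any stable matching of the estimated market can, asymptotically, at most double its success probability. Table~\ref{tab:results} summarizes these results.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
 & \textbf{Uniform agent-DA} & \textbf{Uniform arm-DA} & \textbf{Best rule, uniform samples}\\
\toprule
Prob.\ stability & $e^{-\eta n/\ln n}$ (Thm.~\ref{thm:random}) & $e^{-\eta\ln n}$ (Thm.~\ref{thm:random}) & $\le\sqrt2\,e^{-(\eta\ln n)/4}$ (Thm.~\ref{thm:optimal})\\
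\midrule
Required $\Delta^2t$ (Cor.~\ref{cor:samples}) & $4\ln n-6\ln\ln n$ & $4\ln\ln n-2\ln\ln\ln n$ & $4\ln\ln n-2\ln\ln\ln n$\\
\midrule
Previous upper bound & $(16+o(1))\ln n$ & $(8+o(1))\ln n$ & \\
\bottomrule
\end{tabular}
\caption{Random $n\times n$ markets with $t$ samples per pair, where $\eta$ is the probability of misordering two consecutive arms. The first row holds up to $o(1)$ and the second up to $O(1)$. The last row is Theorem~2 of \citet{HRZ24} evaluated at the typical envy-set sizes.}
\label{tab:results}
\end{table}

\subsection{Related Works}

\paragraph{Stable matching markets.}
The analysis of DA in random markets through the coupon collector goes back to \citet{Wil72} and \citet{Knu76}. We use the rank asymptotics of \citet{Pit89}, and we follow \citet{KMP90} in continuing the proposals past the first stable matching while controlling repeated ones. A matching that is stable for two profiles is super-stable for their common partial order. Our lower bound analyzes a version of the proposal algorithm of \citet{Irv94} for such matchings; see also \citet{GMRV26}. \citet{Pit19} showed that super-stable matchings are exponentially unlikely when each preference is an intersection of independent rankings. We need the regime in which the two rankings nearly agree.

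\citet{ABG16} study the computation of stability probabilities under uncertain preferences, and \citet{CSS21} study robustness to adversarial swaps. \citet{BB24} found experimentally that robustness to Mallows noise is well predicted by the pairs that are a few swaps away from blocking. The slack of Definition~\ref{def:slack} is a one-sided version of this distance. \citet{PG24} study the quality of matches formed from noisy evaluations, but not their stability under the true preferences.

\paragraph{Bandit learning in matching markets.}
The closest work is \citet{HRZ24}, from which we take the question, the two algorithms and the envy-sets. Later work has mainly improved sampling and stopping rules. \citet{AGD25,AGD26} identify an optimal stable matching with high probability. \citet{Bas25} explores until a super-stable matching exists for the confidence intervals. \citet{PBJ25} give an adaptive algorithm that is optimal for a fixed market with a unique stable matching as the error probability tends to zero. These guarantees do not determine the stability probability of either DA variant at a given sample size. To our knowledge, no comparison of the two probabilities was known beyond uniqueness consistency, and no guarantee was known for uniform sampling with $o(\ln n)/\Delta^2$ samples per pair in random markets. Our guarantees are averages over the market, and our lower bound does not apply to adaptive sampling.

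\section{Preliminary}

Write $[k]=\{1,\dots,k\}$, and let $Q(x)$ be the probability that a standard normal variable exceeds $x$.

\paragraph{Problem setup.}
There are $N$ agents $a_1,\dots,a_N$ and $K\ge N$ arms. Everyone ranks the whole opposite side strictly and prefers any partner to none. Rank $1$ is the best. The rankings $\succ_b$ of the arms are known, and a \emph{profile} $P=(P_1,\dots,P_N)$ lists those of the agents. A matching $m$ gives each agent a distinct arm. We write $L(P)$ for the set of stable matchings, $\om(P)$ for the output of agent-DA, and $\um(P)$ for the output of arm-DA.

\paragraph{Stable matching and envy-sets.}
Call $b$ a \emph{rival} for $a_i$ at $m$ if $a_i\succ_b m(b)$. Let $E_i(m)$ consist of $m(a_i)$ and these rivals, and put $k_i(m)=|E_i(m)|$. These sets do not depend on $P$. The local envy-set $ES_i(m)$ of \citet{HRZ24} equals $E_i(m)$ if $k_i(m)\ge2$ and is empty otherwise. We use the following standard facts \citep{GI89}.
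\begin{enumerate}[(F1)]
\item $m\in L(P)$ if and only if $m(a_i)$ is the $P_i$-best arm of $E_i(m)$ for every $i$.
\item If $m\in L(P)$, every arm weakly prefers $\um(P)$ to $m$, and $m$ to $\om(P)$. Hence $E_i(m)\subseteq E_i(\om(P))$.
\item If arm-DA returns $m$, the arms that proposed to $a_i$ are those of $E_i(m)$. So whether $\um(P)=m$ depends only on the restriction of each $P_i$ to $E_i(m)$.
\item Whether $\om(P)=m$ is unaffected by reordering the arms below $m(a_i)$ in $P_i$.
\end{enumerate}

\paragraph{Rewards and preferences.}
The true profile $P$ is induced by utilities $\mu_{i,j}$. Under \emph{uniform sampling}, each agent observes $t$ independent $\mathcal N(\mu_{i,j},1)$ rewards from each arm $b_j$, and the estimated profile $\hat P$ sorts the arms by sample mean. We study
\[
\parm=\Pr\big(\um(\hat P)\in L(P)\big),\qquad \pag=\Pr\big(\om(\hat P)\in L(P)\big).
\]

\paragraph{Random profiles.}
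Let $\pi_i(r)$ be the true rank of the arm in position $r$ of $\hat P_i$. We call $(P,\hat P)$ \emph{neutral} if $P$ is uniformly random and $P,\pi_1,\dots,\pi_N$ are independent. In that case $\hat P$ is also uniform and independent of the $\pi_i$, because for fixed $\pi_1,\dots,\pi_N$ the map $P\mapsto\hat P$ is a bijection.

A permutation $\pi$ \emph{reverses} the ranks $r<r'$ if $r'$ precedes $r$ in $\pi(1),\dots,\pi(K)$. A random $\pi$ is \emph{$(\zeta,\theta)$-local} if it reverses each pair $r,r+1$ with probability exactly $\zeta$, and
\[
\sum_{d\ge2}\max_r\Pr(\pi\text{ reverses }r\text{ and }r+d)\le\theta\zeta .
\]

In the \emph{equal-gap model}, the utilities of each agent are an independent uniformly random permutation of $\Delta,2\Delta,\dots,K\Delta$, and sampling is uniform. With $\Delta=1$ these are the utilities in the experiments of \citet{HRZ24}. Indexing the reward noise by true rank shows that this model is neutral. Each $\pi_i$ is $(\eta,\theta)$-local, where
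\[
\eta=Q\big(\Delta\sqrt{t/2}\big),\qquad \theta=\frac1\eta\sum_{d\ge2}Q\big(d\Delta\sqrt{t/2}\big).
\]
Since $Q(x)e^{x^2/2}$ is decreasing, $\theta\le\sum_{d\ge2}e^{-(d^2-1)\Delta^2t/4}$. Together with the usual estimate of the normal tail, this gives, for $\Delta^2t\ge2$,
\begin{equation}\label{eq:theta}
\theta\le1.1\,e^{-3\Delta^2t/4}<\tfrac14,\qquad \eta=\Theta\big((\Delta^2t)^{-1/2}e^{-\Delta^2t/4}\big).
\end{equation}
In particular, $\theta\le\eta^2$ once $\eta$ is small enough.

\section{Unique Stable Matching: Where the Comparison Reverses}\label{sec:unique}

We begin with a fixed market. Call a matching \emph{arm-efficient} if no other matching is weakly better for every arm.

\begin{theorem}\label{thm:unique}
Suppose that $L(P)=\{m\}$.
\begin{enumerate}[(i)]
\item If $m$ is arm-efficient, then for every $\hat P$, stability of $\om(\hat P)$ under $P$ implies stability of $\um(\hat P)$ under $P$.
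\item Otherwise there is $c>0$ such that, for every $t$ and every $\varepsilon>0$, some utilities inducing $P$ give $\pag\ge1-\varepsilon$ and $\parm\le1-c+\varepsilon$ under uniform sampling.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\om(\hat P)$ is stable, it equals $m$. By (F2), $\um(\hat P)$ is weakly better for every arm, so it also equals $m$.

(ii) Let $m'\ne m$ be weakly better for every arm, and let $I=\{i:m'(a_i)\ne m(a_i)\}$. Then $E_i(m')\subseteq E_i(m)$ for all $i$. For $i\in I$, the arm $m'(a_i)$ is a rival at $m$. Moreover $m(a_i)\notin E_i(m')$, because that arm strictly prefers its partner in $m'$ to $a_i$.

Let the utility gaps among the arms below $m(a_i)$ tend to zero, and let all other gaps between consecutive arms tend to infinity. The law of $\hat P$ converges to the one in which each $\hat P_i$ agrees with $P_i$ down to $m(a_i)$ and orders the remaining arms uniformly and independently. Under this law $\om(\hat P)=m$ by (F4). All rivals lie below $m(a_i)$ by (F1). So with probability $c=\prod_{i\in I}(k_i(m)-1)^{-1}$, the arm $m'(a_i)$ is the $\hat P_i$-best rival for every $i\in I$. On this event $m'\in L(\hat P)$ by (F1). Then $\um(\hat P)\ne m$ by (F2), and $\um(\hat P)$ is unstable under $P$.
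\end{proof}

Part (i) isolates what the proof of Theorem~1 in \citet{HRZ24} uses, and part (ii) is its converse. Arm-efficiency is strictly weaker than uniqueness consistency. The stable matching in their opening example is arm-efficient, yet it gives no agent her first choice, so the equivalent $\alpha$-condition fails there.

\section{Random Agents, Arbitrary Arms}\label{sec:arbitrary}

The reversal above places the hard comparisons where arm-DA needs them. We now remove this possibility by averaging over the agents' rankings. Throughout the section, $N$, $K$ and the arms' rankings are arbitrary and fixed.

\subsection{An Exchange Argument}

\begin{definition}\label{def:slack}
For $m\in L(P)$, let $r_i(m;P)$ be the position of $m(a_i)$ in $P_i$. The \emph{slack} $d_i(m;P)$ is the number of arms strictly between $m(a_i)$ and the best rival in $P_i$. It is $\infty$ if there is no rival.
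\end{definition}

An agent has no more rivals at $\um$ than at $\om$. But her partner at $\um$ may sit lower on her list, so her slack there can be larger or smaller. The next lemma compares the two slacks across different profiles.

\begin{lemma}\label{lem:exchange}
There is an involution $P\mapsto P'$ on profiles such that $L(P')=L(P)$ and, for every $i$,
\[
r_i(\um;P')\ge r_i(\om;P),\qquad d_i(\um;P')\ge d_i(\om;P).
\]
Here $\om$ and $\um$ are the outputs of the two variants, which are the same for $P$ and $P'$.
\end{lemma}

\begin{proof}
Let $\om=\om(P)$ and $\um=\um(P)$. Fix $i$, and list $E_i(\om)$ as $e_1,\dots,e_k$ in the order of $P_i$, so that $e_1=\om(a_i)$. Write
\[
P_i=U,\ e_1,\ B_1,\ e_2,\ B_2,\ \dots,\ e_k,\ B_k,
\]
where $U,B_1,\dots,B_k$ are possibly empty blocks of arms outside $E_i(\om)$. By (F2), $\um(a_i)=e_j$ for some $j$. Obtain $P_i'$ by exchanging the blocks $B_1$ and $B_j$.

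By (F4), $\om(P')=\om$. By (F2), every $m$ in $L(P)$ or $L(P')$ has $E_i(m)\subseteq E_i(\om)$, and $P_i$ and $P_i'$ agree on $E_i(\om)$. So (F1) gives $L(P')=L(P)$, and hence $\um(P')=\um$. The construction applied to $P'$ therefore uses the same $e_1,\dots,e_k$ and the same $j$, and it returns $P$.

The first inequality holds because $U$ is unchanged. If $k=1$, both slacks are infinite. If $k\ge2$, then $d_i(\om;P)=|B_1|$. In $P_i'$ the block $B_1$ directly follows $\um(a_i)$ and contains no rival, so $d_i(\um;P')\ge|B_1|$.
\end{proof}

To pass from slack to stability, let
\[
Z_i(r)=|\{r'>r:\pi_i(r')<\pi_i(r)\}|,\qquad F_i(r,d)=\Pr(Z_i(r)\le d).
\]
Thus $Z_i(r)$ counts the arms that are estimated below the arm in position $r$ and are truly better than it.

\begin{lemma}\label{lem:formula}
Let $(P,\hat P)$ be neutral, and let $\hat m$ be the output of either variant on $\hat P$. Write $r_i=r_i(\hat m;\hat P)$ and $d_i=d_i(\hat m;\hat P)$.
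\begin{enumerate}[(i)]
\item For arm-DA, given $\hat m=m$, the positions of the sets $E_i(m)$ in $\hat P_i$ are independent uniform $k_i(m)$-subsets of $[K]$.
\item For either variant, given $\hat m=m$ and $r_1,\dots,r_N$, the positions of the rivals are independent uniform $(k_i(m)-1)$-subsets of $\{r_i+1,\dots,K\}$.
\item For either variant, $\Pr(\hat m\in L(P))=\E\prod_iF_i(r_i,d_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a uniform ranking, the positions occupied by a fixed set are independent of the order within that set. With (F3) this gives (i), and (i) implies (ii) for arm-DA. For agent-DA, condition on $\hat m=m$ and on each list down to $m(a_i)$. By (F4) the remaining parts of the lists are independent and uniformly ordered, and by (F1) they contain all rivals. This proves (ii).

For (iii), condition on $\hat m$, on the $r_i$, and on the $\pi_i$, which are independent of $\hat P$. Agent $a_i$ is in no true blocking pair exactly when her rivals avoid a specified set of $Z_i(r_i)$ positions below $r_i$. By (ii), the joint probability of these events is unchanged if each set is replaced by the first $Z_i(r_i)$ positions below $r_i$. Hence
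\[
\Pr(\hat m\in L(P))=\Pr\big(Z_i(r_i)\le d_i\text{ for all }i\big).
\]
Now condition on $\hat P$ and use the independence of the $\pi_i$.
\end{proof}

\begin{theorem}\label{thm:dominance}
Let $(P,\hat P)$ be neutral, and suppose that each $Z_i(r)$ is stochastically nonincreasing in $r$. Then $\parm\ge\pag$ for all rankings of the arms. In particular, this holds under Mallows noise, $\Pr(\pi_i=\pi)\propto\phi_i^{\mathrm{inv}(\pi)}$, for all $\phi_1,\dots,\phi_N\in(0,1]$, where $\mathrm{inv}$ counts inversions.
\end{theorem}

\begin{proof}
By hypothesis, $F_i$ is nondecreasing in both arguments. Lemmas~\ref{lem:formula} and~\ref{lem:exchange} give
\[
\pag=\E\prod_iF_i\big(r_i(\om;\hat P),d_i(\om;\hat P)\big)
\le\E\prod_iF_i\big(r_i(\um;\hat P'),d_i(\um;\hat P')\big)=\parm,
\]
where the last step uses that $\hat P'$ is uniform.

For Mallows noise, recall that $\pi\mapsto(Z(1),\dots,Z(K))$ is a bijection onto $\prod_r\{0,\dots,K-r\}$ with $\mathrm{inv}(\pi)=\sum_rZ(r)$ \citep{FV86}. So $\Pr(Z_i(r)=z)\propto\phi_i^z$ on $\{0,\dots,K-r\}$, and this law is stochastically nonincreasing in $r$.
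\end{proof}

\begin{remark}
Some condition on the noise is needed. Take two agents and three arms that do not all have the same ranking, and let the noise always exchange positions $2$ and $3$. The two variants differ with positive probability. When they do, they match the same two arms, and both agents estimate the unmatched arm last. Agent-DA then gives both agents their true first choice, while the unmatched arm blocks the output of arm-DA. Hence $\parm<\pag$.
\end{remark}

\subsection{Probability Bounds for Stability}

For Gaussian rewards we use Lemma~\ref{lem:exchange} directly, without the hypothesis of Theorem~\ref{thm:dominance}. The bounds are expressed through one polynomial of the envy-sets,
\[
G(x)=\E\prod_{i=1}^N\Big(1-x\,\frac{|ES_i(\um(P))|}{K}\Big),
\]
where $P$ is uniformly random.

\begin{theorem}\label{thm:gauss}
In the equal-gap model with $\Delta^2t\ge2$, for all rankings of the arms,
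\[
G\big((1+\theta)\eta\big)\le\parm\le G(\eta),\qquad \pag\le G\big((1-2\theta)\eta\big).
\]
Consequently,
\[
1-\parm\le\big(1+7e^{-3\Delta^2t/4}\big)(1-\pag).
\]
\end{theorem}

\begin{proof}
Let $\tau_k$ be the probability that $P_i$ and $\hat P_i$ disagree on the best arm of an independent uniform set of $k$ arms. By Lemma~\ref{lem:formula}(i) and (F1),
\[
\parm=\E\prod_i\big(1-\tau_{k_i(\um(\hat P))}\big).
\]
We have $\tau_1=0$, and Lemma~\ref{lem:subset} in the appendix gives $\eta k/K\le\tau_k\le(1+\theta)\eta k/K$ for $k\ge2$. Since $\hat P$ and $P$ have the same law, the bounds on $\parm$ follow.

For agent-DA, fix an agent and $r<K$, and let $X_j$ be the sample mean of her arm of true rank $j$. Consider the event that $X_{r+1}>X_r$, that $X_j>X_{r+1}$ for all $j<r$, and that $X_j<X_r$ for all $j>r+1$. The first condition has probability $\eta$. Each of the other two fails with probability at most $\theta\eta$, by a union bound over distances $d\ge2$. On this event $\pi_i(r)=r+1$ and $\pi_i(r+1)=r$, so $Z_i(r)\ge1$. As zero slack forces $r_i<K$, we get
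\begin{equation}\label{eq:F}
F_i(r_i,d_i)\le1-(1-2\theta)\eta\,\mathbf 1\{d_i=0\}.
\end{equation}
By Lemmas~\ref{lem:formula}(iii) and~\ref{lem:exchange},
\[
\pag\le\E\prod_i\Big(1-(1-2\theta)\eta\,\mathbf 1\{d_i(\um(\hat P);\hat P)=0\}\Big).
\]
Given $\um(\hat P)=m$, these indicators are independent with means $|ES_i(m)|/K$, by Lemma~\ref{lem:formula}(i) and identity~\eqref{eq:adjacent} in the appendix. So the right-hand side is $G((1-2\theta)\eta)$.

Finally, a product of nonnegative nonincreasing affine functions is convex. Thus $1-G$ is concave on $[0,1]$ and vanishes at $0$, which gives
\[
1-G\big((1+\theta)\eta\big)\le\frac{1+\theta}{1-2\theta}\Big(1-G\big((1-2\theta)\eta\big)\Big).
\]
By \eqref{eq:theta}, the fraction is at most $1+6\theta\le1+7e^{-3\Delta^2t/4}$.
\end{proof}

\begin{remark}
With $|ES|=\sum_i|ES_i|$, the theorem gives $1-\parm\le(1+\theta)\,\eta\,\E|ES(\um)|/K$. The bound of \citet{HRZ24}, stated for every instance, is of order $|ES(\um)|e^{-\Delta^2t/8}$. Besides the exponent, averaging gains a factor $K$, because few rivals sit next to the partner in an agent's list. This factor produces the separation in the next section.
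\end{remark}

\section{Random Markets}\label{sec:random}

We now take the equal-gap model with $N=K=n$, and let the arms' rankings be uniform and independent as well. All $o(1)$ terms refer to $n\to\infty$ and are uniform in the noise parameters. We repeatedly use that $\sup_{x\ge0}|e^{-(1+\varepsilon)x}-e^{-x}|\to0$ as $\varepsilon\to0$.

Put $R(m)=\sum_ik_i(m)$. This is also the sum of the ranks that the arms give their partners, and $R(m)-n\le|ES(m)|\le R(m)$.

\begin{lemma}[\citealp{Pit89}]\label{lem:pittel}
In a uniformly random $n\times n$ market, the expected number of stable matchings is $(1+o(1))e^{-1}n\ln n$. With probability $1-o(1)$, in the output of DA the ranks that the proposers give their partners sum to $(1+o(1))n\ln n$, and the ranks that the receivers give theirs sum to $(1+o(1))n^2/\ln n$.
\end{lemma}

\subsection{Probability of Stability}

\begin{theorem}\label{thm:random}
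For $\Delta^2t\ge2$,
\[
\parm=e^{-\eta\ln n}+o(1),\qquad \pag=e^{-\eta n/\ln n}+o(1).
\]
\end{theorem}

\begin{proof}
\emph{Arm-DA.} By Lemma~\ref{lem:pittel}, $|ES(\um)|/n=(1+o(1))\ln n$ with probability $1-o(1)$. So Theorem~\ref{thm:gauss} gives $\parm\le G(\eta)\le e^{-\eta\ln n}+o(1)$. The matching lower bound is trivial if $\eta\ge(\ln n)^{-1/2}$. Otherwise $\eta$ and $\theta$ are $o(1)$, and each factor in $G((1+\theta)\eta)$ is $\exp(-(1+o(1))\eta|ES_i(\um)|/n)$. The lower bound follows.

\emph{Agent-DA.} Condition on the arms' rankings, on $\hat m=\om(\hat P)$, and on the positions $r_i$. By Lemma~\ref{lem:formula}(ii), the events $\{d_i=0\}$ are independent with probabilities
\[
q_i=\frac{k_i(\hat m)-1}{n-r_i},
\]
where $q_i=0$ if $r_i=n$. By Lemma~\ref{lem:pittel}, with probability $1-o(1)$ we have $R(\hat m)=(1+o(1))n^2/\ln n$, and at most $2\ln^2n$ agents have $r_i>n/\ln n$. Each of those agents has $q_i\le1$, so
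\[
\sum_iq_i=(1+o(1))\frac{n}{\ln n}.
\]
By \eqref{eq:F}, $\pag\le\E\exp(-(1-2\theta)\eta\sum_iq_i)$. If $\eta\ge(\ln^2n)/n$, this bound and $e^{-\eta n/\ln n}$ are both $o(1)$, and we are done. Otherwise $\theta\le\eta^2=o(1)$, which gives the upper bound.

It remains to prove the lower bound when $\eta<(\ln^2n)/n$. The probability that some $\pi_i$ reverses two nonconsecutive ranks is at most $n^2\theta\eta=o(1)$. If none does, then each $\pi_i$ is a product of disjoint adjacent transpositions. In that case $a_i$ can be in a blocking pair only if $d_i=0$ and $\pi_i$ reverses $r_i$ and $r_i+1$. Under our conditioning, the latter events are independent with probabilities $\eta q_i$. Therefore
\[
\pag\ge\E\prod_i(1-\eta q_i)-o(1)=e^{-\eta n/\ln n}-o(1).\qedhere
\]
\end{proof}

\begin{remark}
When $\eta$ is a small multiple of $1/\ln n$, each estimated list misorders on the order of $n/\ln n$ pairs in expectation. The output of arm-DA is nevertheless exactly stable with probability close to one. Balance is essential for this. With $n$ agents and $n+1$ arms, the arms' average rank in every stable matching is $\Omega(n/\ln n)$ with probability $1-o(1)$ \citep{AKL17}. Theorem~\ref{thm:gauss} then gives $\parm\le e^{-\Omega(\eta n/\ln n)}+o(1)$, so one extra arm removes the exponential advantage.
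\end{remark}

\subsection{Sample Complexity}

The estimated market typically has many stable matchings, and the sample means reveal which comparisons are doubtful. A better rule might use this information to avoid them. We show that it cannot gain much. A \emph{rule} is any map, possibly randomized, from the arms' rankings and the $n^2t$ rewards to a matching. It may depend on $n$, $\Delta$ and $t$.

The main step bounds the probability that two nearby profiles share any stable matching.

\begin{lemma}\label{lem:common}
Let $(P,P^\circ)$ be a neutral pair of profiles, independent of the arms' rankings, whose permutations $\pi_i$ are $(\zeta,\theta)$-local with $\theta\le1$. Then
\[
\Pr\big(L(P)\cap L(P^\circ)\ne\emptyset\big)\le(2+\theta)e^{-\zeta\ln n}+o(1).
\]
\end{lemma}

\begin{proof}
We may assume that $\zeta\ln n\ge1/2$, since the bound is otherwise trivial. Let $H=\lceil\ln^3n\rceil$ and $\rho=\lceil n^{0.6}\rceil$. Call a matching \emph{common} if it lies in $L(P)\cap L(P^\circ)$.

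\paragraph{Step 1: common matchings have small ranks.}
Fix the arms' rankings and a matching $m$, and write $k_i=k_i(m)$. By (F1), $\Pr(m\in L(P))=\prod_i1/k_i$. By symmetry among the arms of $E_i(m)$ and Lemma~\ref{lem:subset},
\[
\Pr(m\text{ is common})\le\prod_i\frac{1-\zeta(k_i-1)/n}{k_i}\le e^{-\zeta(R(m)/n-1)}\Pr(m\in L(P)).
\]
Summing over $m$ and averaging over the arms' rankings, the expected number of common matchings with $R(m)>nH$ is at most $e^{-\zeta(H-1)}\E|L(P)|$. This is $o(1)$ by Lemma~\ref{lem:pittel}.

Next suppose that $R(m)\le nH$ and that an arm $b$ prefers a set $I$ of at least $\rho$ agents to $m(b)$. Move $m(b)$ to the top of the list of $b$. This lowers $k_i$ by one for each agent in $I$ and changes no other $k_i$. The ratio of the old value of $\Pr(m\in L(P))$ to the new one is therefore
\[
\prod_{i\in I}\Big(1-\frac1{k_i}\Big)\le\exp\Big(-\frac{|I|^2}{\sum_{i\in I}k_i}\Big)\le e^{-\rho^2/(nH)},
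\]
by the Cauchy--Schwarz inequality. For fixed $m$ and $b$, this modification of the arms' rankings is at most $n$-to-one. Summing over $m$ and $b$, the expected number of such stable matchings is at most $n^2e^{-\rho^2/(nH)}\E|L(P)|=o(1)$.

So with probability $1-o(1)$, every common matching has $R(m)\le nH$ and gives each arm one of its first $\rho$ choices.

\paragraph{Step 2: a proposal process.}
Let the free arm of least index propose to the next agent on its list. An agent holds an arm if it is best under \emph{both} $P_i$ and $P_i^\circ$ among all arms that have ever proposed to her. She rejects every other proposer, and so she may hold none. The process \emph{succeeds} when no arm is free. We abort it if it would make more than $nH$ proposals in total, or more than $\rho$ from one arm.

If $m$ is common, no arm is rejected by its partner in $m$. Indeed, up to the first such rejection all proposers to $a_i$ lie in $E_i(m)$, where $m(a_i)$ is best under both rankings. So the process succeeds whenever some common matching satisfies the bounds of Step~1, and it suffices to bound the probability of success. At the moment of success, all $n$ agents hold an arm.

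\paragraph{Step 3: deferred decisions.}
Let $\xi_1,\xi_2,\dots$ be independent uniform agents. At time $s$ the proposing arm draws $\xi_s$. If it has proposed to $\xi_s$ before, the draw is \emph{wasted}; otherwise it proposes. Independently, give each agent a uniform listing $x_{i,1},\dots,x_{i,n}$ of $[n]$, and let her $j$-th proposer have rank $x_{i,j}$ in $P_i$. Together with the $\pi_i$, this generates the process with the correct law.

Let $T_i(k)=1$ if the two rankings disagree on the best of $x_{i,1},\dots,x_{i,k}$, and $T_i(k)=0$ otherwise. An agent with $k\ge1$ proposals holds an arm exactly when $T_i(k)=0$. The sequences $T_1,\dots,T_n$ are independent of each other and of $\xi$.

Let $\ell_i(s)$ count the occurrences of $a_i$ in $\xi_1,\dots,\xi_s$, and put $s_0=\lfloor n(\ln n-\ln\ln n)\rfloor$. With probability $1-o(1)$ the following four events hold.
\begin{enumerate}[(a)]
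\item Some agent has $\ell_i(s_0)=0$. This is the coupon collector bound.
\item Every agent has $\ell_i(2nH)\le4H$. This is the Chernoff bound.
\item The process makes at most $2nH$ draws, and at most $2\rho$ for each arm. Given the past, a draw is wasted with probability at most $\rho/n$. An arm that draws more than $2\rho$ times wastes at least $\rho$ of its first $2\rho$ draws, which has probability at most $(4\rho/n)^\rho$. Likewise, the total exceeds $2nH$ with probability at most $(4\rho/n)^{nH}$.
\item At most three draws are wasted on each agent. Under (b) and (c), at most $8H\rho$ draws are made by arms that have already proposed to $a_i$. Given the past, each such draw equals $a_i$ with probability $1/n$. So four of the first $8H\rho$ of them equal $a_i$ with probability at most $(8H\rho/n)^4=o(1/n)$.
\end{enumerate}
To absorb the wasted draws, let $Y_i(k)=1$ if $k\ge5$ and $T_i(k-3)=\dots=T_i(k)=1$, and $Y_i(k)=0$ otherwise. Define
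\[
A_s=\{Y_i(\ell_i(s))=0\text{ for all }i\}.
\]
Under (a)--(d), success implies $A_s$ for some $s$ with $s_0\le s\le2nH$.

\paragraph{Step 4: the first time that $A_s$ holds.}
By Lemma~\ref{lem:subset}, for $5\le k\le4H$,
\[
\Pr(Y_i(k)=1)\ge\frac{\zeta(k-3)}n-\frac{3(1+\theta)\zeta}n\ge\frac{\zeta(k-9)}n .
\]
Also, $Y_i(k)=1$ and $Y_i(k+1)=0$ together force $T_i(k)=1$ and $T_i(k+1)=0$. Thus, for all $0\le k\le4H$,
\[
\Pr(Y_i(k)=0)\le e^{-\zeta(k-9)/n},\qquad
\Pr\big(Y_i(k)=1,\ Y_i(k+1)=0\big)\le\frac{(1+\theta)\zeta}n .
\]

Condition on a sequence $\xi$ that satisfies (b). Since $\sum_i\ell_i(s)=s$, independence gives $\Pr(A_{s_0}\mid\xi)\le e^{-\zeta(s_0/n-10)}$. On the event $A_{s+1}\setminus A_s$, the value of agent $\xi_{s+1}$ changes from $1$ to $0$, and every other agent has value $0$. The counts of the other agents sum to at least $s-4H\ge s-n$. So for $s_0\le s<2nH$,
\[
\Pr(A_{s+1}\setminus A_s\mid\xi)\le\frac{(1+\theta)\zeta}n\,e^{-\zeta(s/n-10)}.
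\]
Summing the geometric series, the probability of success is at most
\[
e^{-\zeta(s_0/n-10)}\Big(1+(1+\theta)\frac{\zeta/n}{1-e^{-\zeta/n}}\Big)+o(1)=(2+\theta)e^{-\zeta\ln n}+o(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:optimal}
In the random $n\times n$ market the following hold.
\begin{enumerate}[(i)]
\item For $\Delta^2t\ge2$, the probability that some matching in $L(\hat P)$ is truly stable is at most $2\parm+o(1)$.
\item For all $\Delta$ and $t$, every rule returns a truly stable matching with probability at most $\sqrt2\,e^{-(\eta\ln n)/4}+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:common} to $(P,\hat P)$ and use Theorem~\ref{thm:random}. The extra term $\theta e^{-\eta\ln n}$ is $o(1)$, because $\theta<1/4$ always and $\theta\le\eta^2$ for small $\eta$.

(ii) We give the rule extra information. For each agent, a fair coin groups the true ranks into \emph{slots} $\{1,2\},\{3,4\},\dots$ or $\{2,3\},\{4,5\},\dots$. Reveal the coin, the unordered pair of arms in each slot, and the arm at each leftover rank. Given this, the orders within the slots are independent fair bits.

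The $2t$ rewards from a slot have one of two Gaussian densities $f_0,f_1$, according to its bit $\beta$. Their means are at distance $\Delta\sqrt{2t}$, so $g=\min(f_0,f_1)$ has integral $2\eta$. We can therefore generate the rewards as follows. With probability $2\eta$, independently of everything else, the slot is \emph{erased} and its rewards are drawn from $g/(2\eta)$. Otherwise they are drawn from $(f_\beta-g)/(1-2\eta)$. Reveal which slots are erased, and the bits of all other slots.

Let $\mathcal I$ consist of everything revealed, the rewards, the arms' rankings and the rule's own randomness. The output $\hat m$ is a function of $\mathcal I$. Given $\mathcal I$, the erased bits are still independent and fair. Obtain $P^\circ$ from $P$ by redrawing them. Then $P$ and $P^\circ$ are independent and identically distributed given $\mathcal I$, so
\begin{align*}
\Pr\big(\hat m\in L(P)\big)^2&\le\E\Big[\Pr\big(\hat m\in L(P)\mid\mathcal I\big)^2\Big]\\
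&=\Pr\big(\hat m\in L(P)\cap L(P^\circ)\big)\le\Pr\big(L(P)\cap L(P^\circ)\ne\emptyset\big).
\end{align*}
Unconditionally, $P^\circ$ reverses each slot of $P$ with probability $\eta$, independently of $P$ and of the other slots. Two consecutive ranks form a slot with probability $1/2$. So the pair $(P,P^\circ)$ is neutral and its permutations are $(\eta/2,0)$-local. Lemma~\ref{lem:common} bounds the last probability by $2e^{-(\eta\ln n)/2}+o(1)$, and taking square roots completes the proof.
\end{proof}

\begin{corollary}\label{cor:samples}
Fix $\alpha\in(0,1)$ and let $\Delta\le1$. Let $t_{\mathrm{agent}}$, $t_{\mathrm{arm}}$ and $t_{\mathrm{best}}$ be the least $t$ for which agent-DA, arm-DA and some rule, respectively, return a stable matching with probability at least $1-\alpha$. As $n\to\infty$,
\begin{align*}
\Delta^2t_{\mathrm{agent}}&=4\ln n-6\ln\ln n+O_\alpha(1),\\
\Delta^2t_{\mathrm{arm}}&=4\ln\ln n-2\ln\ln\ln n+O_\alpha(1),\\
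\Delta^2t_{\mathrm{best}}&=\Delta^2t_{\mathrm{arm}}-O_\alpha(1).
\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:optimal}(ii), for large $n$ no rule reaches probability $1-\alpha$ with $\Delta^2t<2$. Put $M=n/\ln n$ for agent-DA and $M=\ln n$ in the other two cases. By Theorems~\ref{thm:random} and~\ref{thm:optimal}(ii), there are positive constants $c_\alpha,C_\alpha$ such that $\eta\le c_\alpha/M$ is sufficient and $\eta\le C_\alpha/M$ is necessary. By \eqref{eq:theta}, both thresholds occur at $\Delta^2t=4\ln M-2\ln\ln M+O_\alpha(1)$. Rounding $t$ to an integer changes $\Delta^2t$ by at most $1$.
\end{proof}

\section{Conclusion and Future Work}

Letting the informed side propose can be the worse choice in a particular market. Averaged over the agents' rankings, it is the better choice under Mallows noise and essentially so under Gaussian rewards with equal gaps, whatever the arms prefer. In balanced random markets it reduces the required number of samples per pair exponentially, to within an additive $O(1/\Delta^2)$ of what uniform sampling allows.

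Several questions remain. Our Gaussian results use equally spaced utilities, and we do not know for which other utility scales the comparison survives. Lemma~\ref{lem:exchange} is useful because the agents' rankings are uniform, so arms of unequal popularity call for a different argument. Theorem~\ref{thm:optimal} determines the optimal sample size but not the optimal success probability when $\eta\ln n$ is constant; in particular, we do not know whether the factor $2$ of part (i) bounds every rule. Finally, we proved near-optimality only for random arms, and it is open how much a rule can gain over arm-DA when the arms' rankings are arbitrary.

\appendix
\section*{Appendix}
\section{Omitted technical lemma from Sections~\ref{sec:arbitrary} and~\ref{sec:random}}

The following lemma controls how often two nearby rankings disagree on the best of a random set, and how often one more element ends the disagreement.

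\begin{lemma}\label{lem:subset}
Let $\pi$ be $(\zeta,\theta)$-local, and let $x_1,\dots,x_K$ be an independent uniform listing of $[K]$. Let $T(k)=1$ if $\pi$ reverses the smallest of $x_1,\dots,x_k$ with another of them, and $T(k)=0$ otherwise. Then
\begin{align*}
\frac{\zeta k}K\le\Pr(T(k)=1)&\le\frac{(1+\theta)\zeta k}K &&(2\le k\le K),\\
\Pr\big(T(k)=1,\ T(k+1)=0\big)&\le\frac{(1+\theta)\zeta}K &&(2\le k<K).
\end{align*}
\end{lemma}

\begin{proof}
Let $S=\{s_1<\dots<s_k\}$ be a uniform $k$-subset of $[K]$, independent of $\pi$, and let $j<k$. Deleting $s_{j+1}$ and lowering all larger elements by one is a bijection from the sets with $s_{j+1}=s_j+1$ to the $(k-1)$-subsets of $[K-1]$. Hence
\begin{equation}\label{eq:adjacent}
\Pr(s_j+1\in S)=\binom{K-1}{k-1}\Big/\binom Kk=\frac kK .
\end{equation}
Given $s_j$, all larger elements of $[K]$ are equally likely to lie in $S$. So $\Pr(s_j+d\in S)\le k/K$ for every $d\ge1$. By a union bound over $d$,
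\begin{equation}\label{eq:reverse}
\Pr(\pi\text{ reverses }s_j\text{ with a larger element of }S)\le\frac{(1+\theta)\zeta k}K .
\end{equation}
With $j=1$ this is the upper bound on $\Pr(T(k)=1)$. The lower bound comes from the event that $s_1+1\in S$ and $\pi$ reverses $s_1$ and $s_1+1$.

For the second claim, let $S=\{x_1,\dots,x_{k+1}\}$. If $T(k)=1$ and $T(k+1)=0$, then $x_{k+1}$ is the smallest element of $S$, and $\pi$ reverses the second smallest with a larger one. The first event has probability $1/(k+1)$ and is independent of $(S,\pi)$. By \eqref{eq:reverse} with $j=2$, the second has probability at most $(1+\theta)\zeta(k+1)/K$.
\end{proof}

\end{document}
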